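# Which Prediction Error Measures Are Achievable for Flow Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of total flow time on a single machine when jobs arrive over time with possibly erroneous predictions of their sizes. Im, Kumar, Montazer Qaem, and Purohit proposed to measure prediction error through the optimum of a modified instance, and asked how the idea extends to arrival times. We consider all measures in which each job is enlarged and reweighted according to its own size and predictions. For every enlargement, we identify a weight that each job must receive if a deterministic algorithm is to meet the guarantee. We give a deterministic algorithm that attains all these weights at once, up to a factor $1+\epsilon$ and an additive term logarithmic in the largest weight. This yields a monotone and Lipschitz error measure for flow time with a constant-factor guarantee. It also yields bounds in terms of the mean error, and the optimal leading constant in several well-studied prediction models.

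Additional Key Words and Phrases: Scheduling, flow time, competitive ratio, prediction error

## 1 INTRODUCTION

The flow time of a job is the time from its release to its completion. If job sizes are known, *Shortest Remaining Processing Time* minimizes the total flow time on a single machine [17]. If a size becomes known only when the job completes, the best competitive ratio for $n$ jobs is $\Theta(\log n)$ with randomization [3, 12, 15] and $\Theta(n^{\sqrt2-1})$ without it [6].

Several assumptions remove the dependence on $n$. The algorithm may have a faster machine [11], receive size estimates of bounded distortion [1, 2, 9], obtain information while a job runs [7, 8], or see a job one operation at a time [14]. These models have been treated by separate algorithms and lower bounds. In this article we ask which guarantees in terms of prediction error are possible at all.

### 1.1 The Need for a Characterization

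For jobs released together, Im et al. [10] argued that an error measure should be *monotone* and *Lipschitz*. With true sizes $p$ and predictions $\hat p$, they proposed
$$\nu=\mathrm{OPT}(p\vee\hat p)-\mathrm{OPT}(p\wedge\hat p),$$
where $\vee$ and $\wedge$ are the job-wise maximum and minimum. Their algorithm is randomized. They left open both deterministic algorithms and the right error notion for arrival times.

The quantity $\mathrm{OPT}+\nu$ is within a factor 2 of $\mathrm{OPT}(p\vee\hat p)$. A guarantee in terms of $\nu$ therefore compares the algorithm with the optimum of a *surrogate* instance, in which the mispredicted jobs are enlarged. Speed augmentation has the same form, with all jobs enlarged. The distortion bounds for flow time instead multiply the cost of every job by the error of the worst job, so one outlier can make them vacuous.

This suggests allowing any rule that enlarges and reweights each job according to its own size and predictions. Which of these rules can an online algorithm achieve?

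### 1.2 Our Contributions

The answer can be read off one job at a time. At each moment of a job's execution, some amount of its surrogate size is certain to remain. The job's *surprise* $d$ is, roughly, the largest ratio of the work done on it to the largest such amount seen so far (Definition 2). Let $D$ be the largest possible surprise.

1. **Characterization.** For every prediction model and every enlargement, a deterministic algorithm achieves the weights $(1+\epsilon)d+O(\epsilon^{-1}\log 2D)$. Provided the model contains a unit job that is not enlarged, no deterministic algorithm achieves a weight below $d$ for even one type of job. In particular, the best uniform factor lies between $D$ and $D+O(\sqrt{D\log 2D})$. (Theorems 2 and 3)

2. **An error measure for arrival times.** One deterministic unit-speed algorithm has total flow time
$$O(1/\gamma)\cdot\mathrm{OPT}(p+\gamma|p-\hat p|)$$
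for arbitrary predictions and all $\gamma\in(0,1]$. Thus speed augmentation is needed only on the mispredicted work. This gives a monotone and Lipschitz extension of $\nu$, with optimal dependence on $\gamma$. (Corollary 2)

3. **Mean error and outliers.** For underestimates, the competitive ratio is linear in the mean error and only logarithmic in the worst error. (Corollary 3) Some dependence on the worst error is unavoidable in our job-wise bound. (Theorem 4)

4. **Optimal leading constants.** The optimal competitive ratio is $(1+o(1))\mu$ for distortion $\mu$, and $(1+o(1))\mu/\theta$ if the estimate arrives while a $\theta$ fraction of the job remains. It is $(1+o(1))M$ for jobs of $M$ gradually revealed operations. The previous bounds were $O(\mu)$ [9], $O(\mu/\theta)$ [8], and $O(M^2)$ [14]. Randomization does not improve the leading terms. (Corollary 4)

We now describe the main ideas. The algorithm is a multilevel feedback scheduler that pauses a job when much of it is certain to remain. A volume argument bounds the number of such jobs. The difficulty lies with jobs interrupted by arrivals, which may be nearly complete. To limit their number, the algorithm must occasionally skip a job of high priority. The optimum may finish the skipped job in the meantime, and that job's own error is then not paid for by its weight. We therefore *handicap* a skipped job by a factor $h$. This divides the harm it can cause by $h$, and adds only a term logarithmic in $h$ to the bound on interrupted jobs.

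### 1.3 Other Related Work

Predictions for total completion time were introduced in [16] and developed in [5, 10, 13]. For distortion $\mu$, Azar, Leonardi, and Touitou obtained the flow time ratios $O(\mu^2)$ [1] and $\tilde O(\mu)$ [2], preceding the $O(\mu)$ bound of [9]. When the exact size is revealed with exactly a $\theta$ fraction left, the optimal deterministic ratio $\lceil1/\theta\rceil$ is known [7]. That result is sharper than ours for its model, and the same paper relates the model to speed augmentation.

The closest algorithms to ours are those of [8, 14], from which we take the use of rising classes with fresh and started jobs. Skipping a lone job goes back to [4], and skipping only at some stack positions is in the spirit of [2, 9]. Our weighted sum of volume inequalities is a form of the dual fitting in [9]. Geometric sizes followed by a stream of small jobs are the standard lower bound tools of [15]. To our knowledge, the job-wise characterization and the handicap are new.

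### 1.4 Roadmap

Section 2 defines the model, the error measures, and the surprise. Section 3 gives the algorithm, Section 4 analyzes it, and Section 5 proves the lower bounds.

## 2 FORMULATION AND BASIC PROPERTIES

### 2.1 Flow Time with Predictions

A *job type* is a tuple $\omega=(p;z_0,\dots,z_{p-1})$ consisting of a positive integer size and arbitrary messages. A *prediction model* is a set $\Omega$ of types, known to the algorithm. An instance is a finite list of jobs, each with a type in $\Omega$ and an integer release time $r_j$.

As in [8, 14], the algorithm works in unit *steps*. A job is *alive* from its release to its completion, and its *age* is the processing it has received. When an alive job has age $a$, the algorithm knows $z_0,\dots,z_a$. It learns $p$ at completion. In the case of *size predictions*, $z_0$ is a positive integer $\hat p$ and the later messages are empty.

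Let $F_j$ be the flow time of job $j$, and let $\mathrm{ALG}$ be the algorithm's total flow time.

### 2.2 Prediction Error

**Definition 1 (Surrogate).** Let $f,w:\Omega\to\mathbb R_{\ge0}$ with $f\ge p$. Let $\mathrm{OPT}_w(f)$ be the minimum of $\sum_j w_jF_j$ over offline preemptive schedules in which job $j$ has release time $r_j$ and size $f_j$. An algorithm *achieves* $(f,w)$ if $\mathrm{ALG}\le\mathrm{OPT}_w(f)$ on every instance. For a randomized algorithm, the inequality is required in expectation.

We write $\mathrm{OPT}(f)$ when $w\equiv1$, and $\mathrm{OPT}=\mathrm{OPT}(p)$. Being $R$-competitive is the case $f=p$, $w\equiv R$.

**Definition 2 (Surprise).** Fix $f$. For a type $\omega$ and an age $a<p(\omega)$, let
$$g_\omega(a)=\inf\{f(\omega')-a\}.$$
The infimum is over all $\omega'\in\Omega$ that have size greater than $a$ and the same messages $z_0,\dots,z_a$ as $\omega$. Note that $g_\omega(a)\ge1$. Define
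$$G_\omega(a)=\max_{i\le a}g_\omega(i),\qquad d(\omega)=\max\Big\{1,\ \max_{a<p(\omega)}\frac{a+1}{G_\omega(a)}\Big\},\qquad D=\sup_{\omega\in\Omega} d(\omega).$$

*2.2.1 A Monotone and Lipschitz Measure.* Following [10], an error measure is *monotone* if replacing some predictions by the true sizes never increases it. It is *Lipschitz* if it is at least $|\mathrm{OPT}(p)-\mathrm{OPT}(\hat p)|$. For size predictions and $\gamma\in[0,1]$, let
$$f_\gamma=(p\vee\hat p)+\gamma(p-\hat p)^+,\qquad \nu_\gamma=\mathrm{OPT}(f_\gamma)-\mathrm{OPT}(p\wedge\hat p).$$
Thus $\nu_0=\nu$.

**Proposition 1.** *The measure $\nu_\gamma$ is monotone and Lipschitz, and*
$$\mathrm{OPT}(f_\gamma)\le\mathrm{OPT}+\nu_\gamma\le2\,\mathrm{OPT}(f_\gamma).$$

*Proof.* The optimum is nondecreasing in the sizes. Correcting a prediction can only lower $f_\gamma$ and raise $p\wedge\hat p$. Both $p$ and $\hat p$ lie between $p\wedge\hat p$ and $f_\gamma$. All the assertions follow. □

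*2.2.2 Comparisons with Other Models.* Promises about the predictions are expressed through the choice of $\Omega$.

**Proposition 2.** *Let $f=p$.*

(a) *Suppose an estimate $\hat p\in[p/\mu_2,\mu_1p]$ is revealed at some age $a_0\le(1-\theta)p$, where $\mu_1,\mu_2\ge1$ and $\theta\in(0,1]$. With $\mu=\mu_1\mu_2$, we have $D=\mu/\theta$. The case $\theta=1$ is the distortion model.*

(b) *If each job consists of at most $M$ operations, whose lengths are revealed as they begin, then $D=M$.*

(c) *If each job arrives with a list of $M$ sizes, one of which is correct, then $D=M$.*

(d) *If each job arrives with only the parity of $\lfloor\log_2p\rfloor$, then $D\le4$.*

*Proof.* (a) For $a\le a_0$, at least $\theta p\ge\theta(a+1)$ work remains. Also $g(a_0)\ge\theta\hat p/\mu_1\ge\theta p/\mu$. Hence $D\le\mu/\theta$. Conversely, take $p=\lfloor\mu_2\hat p\rfloor$, $p'=\lceil\hat p/\mu_1\rceil$, and $a_0=\lfloor(1-\theta)p'\rfloor$. At age $a<a_0$ the size could be $\lceil(a+1)/(1-\theta)\rceil$, and later it could be $\max\{p',a+1\}$. So $g\le\theta p'+2$ throughout. Now let $\hat p\to\infty$.

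(b) When an operation begins, $g$ is at least its length. Hence $a+1\le M\,G(a)$. Equality is attained by $M$ unit operations, each of which could be the last.

(c) The gaps between consecutive candidates play the role of the operations in (b).

(d) If $i\ge1$ has the announced parity, then $g(2^{i-1})\ge2^{i-1}$. This covers all ages in $[2^{i-1},2^{i+1})$. Ages below 2 are covered by $g\ge1$. □

By part (d), a prediction can have small surprise while saying nothing about the magnitude of a job.

## 3 ALGORITHM

The algorithm is driven by a *claim rule*. This rule maps what has been observed of job $j$ up to age $a$ to a number $c_j(a)>0$, a guess at how much work surely remains. Let $C_j(a)=\max_{i\le a}c_j(i)$.

Fix $\epsilon\in(0,1]$ and an integer $H\ge0$, and put $b=1+\epsilon$ and $h=b^H$. An alive job $j$ of age $a$ has

- a *rank* $\rho_j=\lfloor\log_bC_j(a)\rfloor$;
- a *mark* $K_j$, initially $-\infty$;
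- a *level* $\ell_j=\max\{\rho_j,\min\{\rho_j+H,K_j\}\}$.

The job is *handicapped* if $\rho_j<K_j$. The algorithm keeps a stack $P_1,\dots,P_m$ of *started* jobs, with $P_m$ on top. All other alive jobs are *fresh*.

**ALGORITHM 1:** One step, executed whenever some job is alive

```
1: Let q be a fresh job of minimum level, if one exists.
2: if q exists, and m = 0 or level(q) < level(P_m)
3:     if m is even and positive, and q is the only
          fresh job of level less than level(P_{m-1})
4:         K_q <- max(K_q, level(P_m))            // skip q
5:     else push q.
6: Run the top job for one unit of time.
7: If it completes or its rank increases, pop it.
```

A step that executes Line 4 is a *skip*. Levels during a step are evaluated just before Line 6, and the *level of the step* is that of the job it runs. The following facts are immediate.

**Observation 1.**

1. Ranks, marks, and levels never decrease, and they stay fixed while a job is on the stack. Levels strictly decrease from the bottom of the stack to the top.
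2. A fresh job of age $a$ has $c_j(a)\ge b^{\rho_j}$.
3. We always have $\rho_j\le\ell_j\le\rho_j+H$. If $j$ is handicapped then $\ell_j\le K_j$, and otherwise $\ell_j=\rho_j$. If $\ell_j<K_j$, then $\ell_j=\rho_j+H$.
4. In a step of level $k$, every alive job other than a skipped one has level at least $k$. A skipped job has mark at least $k$.
5. In a skip at stack height $m$, only the running job and the skipped job can have level less than that of $P_{m-1}$.

## 4 ANALYSIS

All our upper bounds follow from the next theorem. The numbers $\beta,f_j,d_j,D$ in it need not be known to the algorithm.

**Theorem 1.** *Fix an instance. Let $\beta>0$, $f_j\ge p_j$, and $1\le d_j\le D$ be such that, for every job $j$ and integer age $a<p_j$,*
$$f_j-a\ge c_j(a)/\beta\qquad\text{and}\qquad a+1\le d_j\,C_j(a)/\beta. \tag{1}$$
*Then Algorithm 1 satisfies $\mathrm{ALG}\le\mathrm{OPT}_w(f)$ with*
$$w_j=(1+\epsilon)\Big(d_j+\frac Dh\Big)+O\Big(\frac{\log(2Dh)}{\epsilon}\Big).$$
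*The hidden constant is absolute.*

Fix a schedule $\sigma$ for the sizes $f$, and a non-integer time $t$ at which the algorithm is busy. Let $S$ be the set of jobs alive in $\sigma$ at time $t$. We show that the algorithm has at most $\sum_{j\in S}w_j$ alive jobs at time $t$. Integrating over $t$ then proves the theorem.

We discard the jobs of the algorithm's earlier busy periods, which only shrinks $S$. We may thus assume that the algorithm is busy throughout $[0,t]$. Below, "steps" are those begun before $t$, including the one in progress. Unless stated otherwise, the state of a job refers to time $t$.

Let $a_j$ be the age of job $j$, let $x_j=f_j-a_j\ge0$, and let $\lambda_k=b^k/\beta$. By (1) and Observation 1(2),
$$x_j\ge\lambda_{\rho_j}\quad\text{for every fresh job }j, \tag{2}$$
$$\text{a job $j$ run at rank $\rho$ has age at most } b\,d_j\lambda_\rho \text{ at the end of that step.} \tag{3}$$

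### 4.1 Volume Inequalities

For an integer $s\in[0,t]$, let $J(s)$ be the set of jobs released in $[s,t]$. Let $y(s)$ be the time that the algorithm spends during $[s,t]$ on jobs outside $J(s)$.

**Lemma 1.** $\displaystyle\sum_{j\in J(s)\setminus S}x_j\le\sum_{j\in J(s)\cap S}a_j+y(s).$

*Proof.* The schedule $\sigma$ executes all of $J(s)\setminus S$ within $[s,t]$. Therefore
$$\sum_{j\in J(s)\setminus S}f_j\le t-s=\sum_{j\in J(s)}a_j+y(s).\qquad\square$$

We have $y(0)=0$, and the running job has $x_j>0$. Hence $S\ne\emptyset$.

Let $P_1,\dots,P_m$ be the stack at time $t$, with levels $k_1>\dots>k_m$. For odd $i<m$, let $t_i$ be the end of the last step on $P_i$. These times increase with $i$. An *$i$-skip* is a skip at stack height $i+1$ that begins at or after $t_i$.

**Lemma 2.**

(i) *Let $i<m$ be odd. Every step after $t_i$ has level less than $k_i$. Every job that is alive with level less than $k_i$ at some time after $t_i$ belongs to $J(t_i)$. In particular, $y(t_i)=0$.*

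(ii) *A skip that is followed by no step of higher level is an $i$-skip for some odd $i<m$.*

(iii) *If $i<i'<m$ are odd, every $i$-skip ends by time $t_{i'}$.*

*Proof.* (i) After $t_i$, the job $P_i$ stays on the stack and only jobs above it are run. Its last step was not a skip, because $i$ is odd. All jobs alive in that step therefore had level at least $k_i$, and levels never decrease.

(ii) Let the skip occur at height $i+1$. The job then at position $i$ has a higher level than the skip, so it is not run again. It is therefore $P_i$, and $i<m$.

(iii) From its last step onward, $P_{i'}$ keeps the height at least $i'\ge i+2$. □

### 4.2 Started and Handicapped Jobs

**Lemma 3.** $m=O\big(\epsilon^{-1}\log(2Dh)\big)\cdot|S|$.

*Proof.* Let $I$ be the set of odd indices $i\le m-3$, so that $m\le2|I|+3$.

Fix $i\in I$ and consider the last time $P_{i+2}$ was pushed. The height was $i+1$, which is even, and yet no skip occurred. So there was another fresh job $u_i$ with level in $[k_{i+2},k_i)$. Since then, only jobs of level less than $k_{i+2}$ have been pushed or skipped. Hence $u_i$ is still fresh and has the same level. In particular, the jobs $u_i$ are distinct. By Lemma 2(i), we have $u_i\in J(t_i)$. By (2) and Observation 1(3), we have $x_{u_i}\ge\lambda_{k_{i+2}}/h$.

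At most $|S|$ indices have $u_i\in S$. At most $|S|$ indices have a job of $S$ released in $[t_i,t_{i+2})$. For every other $i\in I$, Lemma 1 with $s=t_i$ gives
$$\lambda_{k_{i+2}}/h\le\sum_{j\in S\cap J(t_{i+2})}a_j .$$

For $j$ in this sum, let $i(j)\ge i+2$ be the largest odd index below $m$ with $j\in J(t_{i(j)})$. All steps on $j$ had level at most $k_{i(j)}-1$. By (3),
$$a_j\le D\lambda_{k_{i(j)}}\le D\lambda_{k_{i+2}}\,b^{-(i(j)-i-2)}.$$
Consequently,
$$1\le\sum_{j\in S\cap J(t_{i+2})}\min\big\{1,\ Dh\,b^{-(i(j)-i-2)}\big\}.$$
Sum this inequality over the indices $i$ under consideration. Each $j\in S$ contributes at most
$$\sum_{v\ge0}\min\{1,Dh\,b^{-v}\}\le\log_b(Dh)+1+\frac b{b-1}=O\big(\epsilon^{-1}\log(2Dh)\big).\qquad\square$$

**Lemma 4.** *At most $m$ alive jobs are handicapped.*

*Proof.* Let $j$ be handicapped, and consider the skip that gave $K_j$ its present value. That step has level $K_j\ge\ell_j$. By Observation 1(4), a later step of higher level would have skipped $j$ and raised its mark. So by Lemma 2(ii), the step is an $i$-skip for some odd $i<m$, and $K_j<k_i$.

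It follows that $j$ was alive with level less than $k_i$ in the last $i$-skip. By Observation 1(5), there are at most two such jobs for each of the $\lfloor m/2\rfloor$ values of $i$. □

### 4.3 Fresh Jobs

Let $A$ be the set of fresh jobs that are neither handicapped nor in $S$.

**Lemma 5.** $\displaystyle|A|\le m+b\sum_{j\in S}\Big(d_j+\frac Dh\Big)$.

*Proof.* For each integer $k\ge k_m$, let $s_k$ be the end of the last step of level greater than $k$, or $0$ if there is none. The sets $J(s_k)$ grow with $k$.

If the step ending at $s_k$ is a skip, then by Lemma 2(ii) it is an $i$-skip for some odd $i<m$. We then say that $k$ *belongs to* $i$; note that $k<k_i$. For each $i$ to which some level belongs, let $k(i)$ be the smallest such level, and put $s(i)=s_{k(i)}$.

For each such $i$, delete from $A$ the jobs that were alive with level less than $k_i$ in the step ending at $s(i)$. By Observation 1(5), at most $m$ jobs are deleted in total. Call the remaining set $A'$, and let $A'_k$ consist of its jobs of level at most $k$.

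Define $Y_i=y(s(i))$ if some job of $S$ is released in $[t_i,s(i))$, and $Y_i=0$ otherwise. These intervals are disjoint by Lemma 2(iii), so at most $|S|$ of the $Y_i$ are nonzero.

After $s(i)$, all steps have level at most $k(i)$. By Observation 1(4), the only job outside $J(s(i))$ that they can run is the job skipped just before $s(i)$. Its mark exceeds $k(i)$, so by Observation 1(3) it is run only at ranks at most $k(i)-H$. By (3),
$$Y_i\le bD\lambda_{k(i)}/h. \tag{4}$$

We claim that for all $k\ge k_m$,
$$\sum_{j\in A'_k}x_j\le\sum_{j\in S\cap J(s_k)}a_j+\begin{cases}Y_i&\text{if $k$ belongs to $i$,}\\0&\text{if $k$ belongs to no index.}\end{cases} \tag{5}$$

*Case 1: $k$ belongs to no index.* Then $s_k=0$, or all jobs alive in the step ending at $s_k$ had level greater than $k$. Thus $A'_k\subseteq J(s_k)$ and $y(s_k)=0$, and Lemma 1 gives (5).

*Case 2: $k$ belongs to $i$.* A job of $A'_k$ released before $s(i)$ would have been deleted, since $k<k_i$. Hence $A'_k\subseteq J(s(i))\subseteq J(s_k)$. If some job of $S$ is released in $[t_i,s(i))$, apply Lemma 1 at $s(i)$. Otherwise, apply it at $t_i$, using $y(t_i)=0$ and $S\cap J(t_i)=S\cap J(s(i))$. In either case we obtain (5).

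Multiply (5) by $1/\lambda_k-1/\lambda_{k+1}$ and sum over $k\ge k_m$. Every job of $A'$ has level at least $k_m$, because a job of lower level would be skipped in the current step and would be handicapped. By (2), the left side is therefore
$$\sum_{j\in A'}x_j/\lambda_{\ell_j}\ge|A'|.$$

On the right side, a job $j\in S$ contributes $a_j/\lambda_\kappa$, where $\kappa$ is the least $k\ge k_m$ with $j\in J(s_k)$. All steps on $j$ had level at most $\kappa$, so this contribution is at most $b\,d_j$ by (3). Each nonzero $Y_i$ contributes at most $Y_i/\lambda_{k(i)}$, which is at most $bD/h$ by (4). □

*Proof of Theorem 1.* Every alive job is started, handicapped, in $S$, or in $A$. By Lemmas 4 and 5, the number of alive jobs is at most
$$3m+|S|+b\sum_{j\in S}(d_j+D/h).$$
Now apply Lemma 3. □

### 4.4 Guarantees for Error Measures

**Theorem 2.** *Let $\Omega$ and $f$ be arbitrary with $D<\infty$. For every $\epsilon\in(0,1]$, a deterministic algorithm achieves $(f,w)$ with*
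$$w(\omega)=(1+\epsilon)\,d(\omega)+O(\epsilon^{-1}\log 2D).$$
*In particular, a deterministic algorithm satisfies $\mathrm{ALG}\le\big(D+O(\sqrt{D\log2D})\big)\,\mathrm{OPT}(f)$.*

*Proof.* The value $g_\omega(a)$ depends only on what has been observed, so it is a claim rule. It satisfies (1) with $\beta=1$ and $d_j$ equal to the surprise of job $j$. Apply Theorem 1 with $h\in[D,2D]$. For the second statement, take $\epsilon=\min\{1,\sqrt{\log(2D)/D}\}$. □

The leading constant does not require knowledge of $D$.

**Corollary 1.** *With $h\in[1/\epsilon,2/\epsilon]$, Algorithm 1 satisfies*
$$\mathrm{ALG}\le\big((1+4\epsilon)D+O(\epsilon^{-1}\log(2/\epsilon))\big)\,\mathrm{OPT}(f)$$
*simultaneously for all $\beta,f_j,d_j,D$ as in Theorem 1.*

*Proof.* We have $b(D+D/h)\le(1+3\epsilon)D$. The term $O(\epsilon^{-1}\log D)$ is at most $\epsilon D+O(\epsilon^{-1}\log(2/\epsilon))$. □

**Corollary 2.** *For arbitrary size predictions, one deterministic algorithm satisfies*
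$$\mathrm{ALG}\le O(1/\gamma)\,\mathrm{OPT}(p+\gamma|p-\hat p|)\le O(1/\gamma)\,(\mathrm{OPT}+\nu_\gamma)$$
*for all $\gamma\in(0,1]$. Any deterministic guarantee $R\cdot(\mathrm{OPT}+\nu_\gamma)$ has $R\ge1/(2\gamma)$. For $\gamma=0$, no constant $R$ suffices.*

*Proof.* Use the claims $c(a)=\max\{\hat p-a,\ a+1-\hat p\}$, and let $f=p+\gamma|p-\hat p|$. If $a<\hat p$, then
$$f-a\ge\gamma(p-a+|p-\hat p|)\ge\gamma(\hat p-a).$$
If $\hat p\le a<p$, then $f-a\ge\gamma(a+1-\hat p)$. Moreover, $C(a)\ge(a+1)/2$. So (1) holds with $\beta=1/\gamma$ and $d_j=2/\gamma$. Apply Corollary 1 with $\epsilon=1$, and then use $f\le f_\gamma$ and Proposition 1.

For the surrogate $f_\gamma$ and the prediction $\hat p=1$, we have $g(a)=1+\gamma a$. Hence $D\ge1/\gamma$, and $D=\infty$ if $\gamma=0$. The lower bounds follow from Proposition 1 and Theorem 3 below. □

**Corollary 3.** *Consider size predictions.*

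(a) *Suppose the predictions are random, always satisfy $\hat p_j\le p_j\le D\hat p_j$, and have $\mathbb E[p_j/\hat p_j]\le\bar\mu$ for each $j$. For any fixed sizes and release times, the algorithm of Theorem 2 satisfies*
$$\mathbb E[\mathrm{ALG}]\le\big((1+\epsilon)\bar\mu+O(\epsilon^{-1}\log2D)\big)\mathrm{OPT}.$$

(b) *Fix $\mu_1,\mu_2\ge1$ and $\mu=\mu_1\mu_2$. Let $f=\hat p/\mu_1$ if $p<\hat p/\mu_1$, let $f=(1+1/\mu)p$ if $p>\mu_2\hat p$, and let $f=p$ otherwise. For arbitrary predictions, a deterministic algorithm satisfies*
$$\mathrm{ALG}\le\big(\mu+O(\sqrt{\mu\log2\mu})\big)\,\mathrm{OPT}(f).$$

*Proof.* (a) With $f=p$, we have $g(0)\ge\hat p$, so $d\le p/\hat p$. Evaluate the weights of Theorem 2 on a fixed optimal schedule for $p$, and take expectations.

(b) We have $g(0)\ge\hat p/\mu_1$. If $a+1>\mu_2\hat p$, then $g(a)\ge(a+1)/\mu$. Hence $D\le\mu$. □

**Corollary 4.** *In models (a)–(c) of Proposition 2, the optimal deterministic and randomized competitive ratios both lie in $[D,\ D+O(\sqrt{D\log2D})]$. In models (a) and (b), the ratio of Corollary 1 is attained without knowing the model's parameters.*

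*Proof.* The first statement combines Theorems 2 and 3. For the second, in model (a) claim $a+1$ at ages $a<a_0$, and claim $\max\{a_0+1,\hat p\}$ at age $a_0$. In model (b), claim the length of each operation when it begins. Claim 1 at all other ages. The proof of Proposition 2 gives (1), with $\beta=\mu_1/\theta$ and $\beta=1$, respectively. □

## 5 LOWER BOUNDS

In this section we assume that $\Omega$ contains a *unit type*, with $p=f=1$. Let $w_0$ be its weight. Such a type exists in all the examples above.

**Lemma 6.** *Suppose an algorithm achieves $(f,w)$. Consider an instance whose jobs are all released by an integer time $t$. Suppose that all jobs outside a set $S$ can be completed by time $t$ with sizes $f$. If the algorithm has $N$ alive jobs at time $t$, then $\mathbb E[N]\le w(S)+w_0$.*

*Proof.* Add a unit job at each of the times $t,\dots,t+T-1$. This does not affect the algorithm before $t$. At most one job completes per step, so $\mathrm{ALG}\ge NT$. Offline, we can run each unit job at its release and finish $S$ afterward. This costs $(w(S)+w_0)T$ plus a term independent of $T$. Let $T\to\infty$. □

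**Theorem 3.** *If a deterministic algorithm achieves $(f,w)$, then $w(\omega)\ge d(\omega)$ for every $\omega\in\Omega$. If $f=p$, the same holds for randomized algorithms.*

*Proof.* Applying Lemma 6 to many copies of $\omega$, with $t=0$, shows that $w(\omega)\ge1$. Fix $a<p(\omega)$ and write $G=G_\omega(a)$. It remains to show that $w(\omega)\ge(a+1)/G$.

*Deterministic algorithms.* Fix $G'>G$ and a positive integer $k$. Release $k+\lfloor k(a+1)/G'\rfloor$ copies of $\omega$ at time 0. Let $t$ be the first time at which $k$ of them have received at least $a+1$ units, and let $S$ consist of these $k$ jobs.

Every other job $j$ has age $a_j\le a$. Replace its type by one that has the same messages so far, size greater than $a_j$, and $f_j\le a_j+G'$. The run up to time $t$ does not change. Moreover,
$$\sum_{j\notin S}f_j\le\sum_{j\notin S}a_j+k(a+1)\le t.$$
Lemma 6 gives $\lfloor k(a+1)/G'\rfloor\le k\,w(\omega)+w_0$. Let $k\to\infty$ and $G'\to G$.

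*Randomized algorithms, with $f=p$.* For each $i\le a$, choose a type $\omega_i$ that has the same messages as $\omega$ up to age $i$ and satisfies $i<p(\omega_i)\le i+G$. Put $\omega_{a+1}=\omega$, and let $L$ be the largest size among these types.

Fix $\delta\in(0,1)$ and release $n$ jobs at time 0. Job $j$ has type $\omega_{X_j}$, where the indices $X_j\in\{0,\dots,a+1\}$ are independent and $\Pr[X_j\ge i]=\delta^i$. Let $S=\{j:X_j=a+1\}$, and let $t$ be the total size of the other jobs. Averaging Lemma 6 over the instance gives
$$\mathbb E[N]\le\delta^{a+1}n\,w(\omega)+w_0. \tag{6}$$

At time $t$, the algorithm has at least $|S|\,p(\omega)$ work left. Call job $j$ *hidden* if $a_j<X_j$, and let $B$ be the number of hidden jobs. A job that is not hidden has at most $G$ work left if it is outside $S$, and at most $p(\omega)-a-1$ if it is in $S$. Therefore
$$(a+1)|S|\le GN+LB. \tag{7}$$

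To bound $B$, fix $i\le a$. Condition on the algorithm's random bits, on the set of jobs with $X_j\ge i$, and on the indices of all other jobs. Run the algorithm on the batch to completion, and list the jobs of this set in the order in which they receive their $(i+1)$-st unit. These jobs are indistinguishable until they receive that unit. So the indicators of $X_j>i$ along the list are independent, each with mean $\delta$.

The listed jobs of age at most $i$ at time $t$ form a suffix of length at most $N$. By Doob's maximal inequality, the largest excess of a suffix sum over $\delta$ times its length has expectation $O(\sqrt n)$. Thus the expected number of hidden jobs of age $i$ is at most $\delta\,\mathbb E[N]+O(\sqrt n)$.

Summing over $i\le a$ and using (7), we obtain
$$(a+1)\delta^{a+1}n\le\big(G+\delta L(a+1)\big)\mathbb E[N]+O\big(L(a+1)\sqrt n\big).$$
Combine this with (6), let $n\to\infty$, and then let $\delta\to0$. □

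Finally, the additive term in Theorem 2 cannot be made independent of $D$.

**Theorem 4.** *Consider size predictions with $\hat p\le p\le D\hat p$, and let $f=p$. If a deterministic algorithm achieves $(f,w)$, then some type with $d\le2$ has weight $\Omega(\log\log D)$.*

*Proof.* Assume $D$ is large. Let $n$ be the largest integer with $2B^E\le D$, where $B=3n$ and $E=2^{n+1}$. Then $n=\Omega(\log\log D)$. We release one job in each of $n$ consecutive rounds. Each job has provisional size $2B^E$, and none will complete during the rounds.

Job 1 has prediction $B^E$. Its round ends when its age reaches $B^E$, and we call it a *pivot*. Set $(u,v)=(0,E)$. In each later round, let $e=\lfloor(u+v)/2\rfloor$ and release a job with prediction $B^e$.

- If its age reaches $B^e$ within $B^{v-1}$ steps, end the round at once, call the job a pivot, and set $v\leftarrow e$.
- Otherwise, end the round after $B^{v-1}$ steps and set $(u,v)\leftarrow(e,v-1)$.

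The quantity $v-u+2$ shrinks by at most a factor 2 per round, so $u<v$ throughout. After any round, with the updated value of $v$, all later rounds together last at most $nB^{v-1}=B^v/3$ steps.

Let $t$ be the end of round $n$, and reset $p_j=\max\{\hat p_j,a_j+1\}$. The run up to time $t$ is unchanged, and the algorithm has $n$ alive jobs. The last pivot $P$ satisfies $p_P\le\frac43\hat p_P+1\le2\hat p_P$.

We show that all jobs other than $P$ can be completed by time $t$. It suffices to check that, for each $i\ne P$,
$$\sum_{j\ge i,\ j\ne P}p_j\le t-r_i.$$

If $i>P$, let $v$ take its value after round $i$, so that this round lasted $B^v$ steps. Each job $j\ge i$ ended its own round with age less than $\hat p_j\le B^{v-1}$. The sum is thus at most $nB^{v-1}$ plus the length of the later rounds. This is at most $B^v\le t-r_i$.

If $i<P$, the sum is at most $t-r_i-a_P+\sum_{j\ne P}(p_j-a_j)$. With the final value of $u$, each $p_j-a_j$ is at most $B^u$. The required inequality follows from $nB^u\le B^{u+1}\le\hat p_P\le a_P$.

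Lemma 6 now gives $n\le w_P+w_0$. Both $P$ and the unit type have surprise at most 2. □

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

For error measures that enlarge and reweight individual jobs, the surprise determines what a deterministic algorithm can guarantee for flow time, up to a factor $1+\epsilon$ and an additive $O(\epsilon^{-1}\log 2D)$. The worst-case additive term lies between $\log\log D$ and $\log D$, and we do not know its exact order. With perfect predictions, our bound is a constant rather than the $1+\epsilon$ that [10] obtains without arrival times. We also have not characterized randomized algorithms when $f\ne p$. Other natural directions are weighted flow time and multiple machines.

## REFERENCES

[1] Y. Azar, S. Leonardi, and N. Touitou. 2021. Flow time scheduling with uncertain processing time. In *STOC*.

[2] Y. Azar, S. Leonardi, and N. Touitou. 2022. Distortion-oblivious algorithms for minimizing flow time. In *SODA*.

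[3] L. Becchetti and S. Leonardi. 2004. Nonclairvoyant scheduling to minimize the total flow time on single and parallel machines. *J. ACM* 51, 4.

[4] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. 2004. Semi-clairvoyant scheduling. *Theoret. Comput. Sci.* 324.

[5] Z. Benomar and V. Perchet. 2026. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503.

[6] S. Bruchhold, F. Eberle, A. Lindermayr, and M. Skutella. 2026. Deterministic nonclairvoyant flow-time scheduling. arXiv:2612.39076.

[7] A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. 2025. A little clairvoyance is all you need. In *FOCS*.

[8] A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. 2026. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402.

[9] A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. 2026. An optimal online algorithm for robust flow time scheduling. In *SODA*.

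[10] S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. 2023. Non-clairvoyant scheduling with predictions. *ACM Trans. Parallel Comput.* 10, 4, Article 19.

[11] B. Kalyanasundaram and K. Pruhs. 2000. Speed is as powerful as clairvoyance. *J. ACM* 47, 4.

[12] B. Kalyanasundaram and K. Pruhs. 2003. Minimizing flow time nonclairvoyantly. *J. ACM* 50, 4.

[13] A. Lindermayr and N. Megow. 2022. Permutation predictions for non-clairvoyant scheduling. In *SPAA*.

[14] A. Lindermayr, G. Schäfer, J. Schlöter, and L. Stougie. 2026. Online flow time minimization with gradually revealed jobs. arXiv:2602.12716.

[15] R. Motwani, S. Phillips, and E. Torng. 1994. Nonclairvoyant scheduling. *Theoret. Comput. Sci.* 130, 1.

[16] M. Purohit, Z. Svitkina, and R. Kumar. 2018. Improving online algorithms via ML predictions. In *NeurIPS*.

[17] L. Schrage. 1968. A proof of the optimality of the shortest remaining processing time discipline. *Oper. Res.* 16, 3.
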